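# On the Approximability of Least-Squares Cluster-aware Supervised Learning with Bounded Slopes: Extra Clusters, Algorithms, and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how well cluster-aware supervised learning (CluSL) can be approximated when both the number of clusters $K$ and the dimension are part of the input. We treat squared loss, squared Euclidean dissimilarity with weight $\rho$, and affine models whose slopes have norm at most $L$, where $\kappa:=L^2/\rho\ge1$. With $K$ clusters, we show that the best polynomial-time ratio is $\Theta(\kappa)$ unless P = NP. Our main result is that any fixed fraction of extra clusters makes the dependence on $\kappa$ polylogarithmic. For $\varepsilon\in(0,1]$, a randomized algorithm uses at most $(1+\varepsilon)K$ clusters and comes within a factor $O(\min\{\Lambda^2/\varepsilon,\Lambda\sqrt\kappa\})$ of the $K$-cluster optimum, where $\Lambda=\log(2\kappa/\varepsilon)$. Its running time is quasi-polynomial for fixed $\kappa$ and $\varepsilon$, and exponential in a polynomial of $\kappa/\varepsilon$. For all sufficiently large $\kappa$ and sufficiently small $\varepsilon$, improving this ratio by more than a factor $O(\Lambda^4)$ is NP-hard. With $O(K\log\log(4\kappa))$ clusters, ratio 7 is attainable in quasi-polynomial time for fixed $\kappa$. Regularized alternating minimization inherits each guarantee when started from the corresponding solution.

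**Key words:** Clustering, Cluster-wise Regression, Bicriteria Approximation, Random Partitions, Hardness of Approximation.

## 1. Introduction

A single regression model often fits a heterogeneous population poorly. Demand responds to price differently in different market segments, and a machine behaves differently in different operating regimes. Cluster-aware supervised learning (CluSL), as formulated by Chen and Xie (2022), chooses the groups and their models together. Its objective adds the training loss of each group to $\rho$ times the dispersion of the group around its centroid.

Chen and Xie solve this problem by regularized alternating minimization (RAM) and analyze its convergence to a stationary point. They close by asking for the approximation ratio of the resulting solution. An arbitrary stationary point can be arbitrarily bad, already for $k$-means (Kanungo et al. 2004). The real question is therefore which ratio can be reached by any initialization, or by any algorithm at all.

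This paper answers that question, up to logarithmic factors, for least squares with slopes bounded by $L$. The answer depends sharply on whether the number of clusters is rigid. If it is, no efficient method improves by more than a constant factor on the worst-case ratio $O(\kappa)$ of a simple reduction to $k$-means, unless P = NP. If one percent more clusters are allowed, the ratio falls to $O(\log^2(2\kappa))$, at the price of quasi-polynomial time for fixed $\kappa$.

### 1.1. Relevant Literature

**Cluster-wise regression.** Cluster-wise linear regression is the case $\rho=0$. Without a slope bound it has no finite polynomial-time ratio unless P = NP, because recognizing zero loss is NP-hard. This holds in the plane (Megiddo and Tamir 1982) and for two clusters in high dimension (Yi et al. 2014). The objective with a $k$-means term also appears in Manwani and Sastry (2015) and Gitman et al. (2018), who use alternating heuristics. Integer programming approaches to related models include Park et al. (2017) and Chembu and Sanner (2023). We are not aware of an earlier approximation threshold for the combined objective.

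**Clustering with a condition number.** The $k$-means problem has constant-factor algorithms (Jain and Vazirani 2001, Kanungo et al. 2004), and extra centers improve the constant (Makarychev et al. 2016). Costs comparable to squared distances inherit guarantees that are polynomial in the distortion. Examples are Ackermann and Blömer (2009) for Bregman divergences and Ding et al. (2024) for smooth, strongly convex losses. Our $O(\kappa)$ bound is a simple instance of this principle. Our main algorithm goes beyond it by using the fact that the response is one-dimensional.

**Decomposition methods.** Random partitions of doubling metrics are standard (Gupta et al. 2003), and locally scaled versions appear in Abraham et al. (2007). We sample ours with exponential clocks, as in Buchbinder et al. (2013). The closest algorithmic work is Cohen-Addad et al. (2021), who combine a constant-factor clustering with a random decomposition and exchange badly cut centers for optimal ones. Plan B in Section 3.2 adapts their exchange. Their setting has bounded doubling dimension. Here the dimension is unrestricted, and we show that the regions of large local dimension can pay for a reserve of constant models.

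### 1.2. Summary of Contributions

All results concern the model of Section 2.1. Ratios are measured against the optimum with $K$ clusters, and $\Lambda=\log(2\kappa/\varepsilon)$.

(i) With $(1+\varepsilon)K$ clusters, a randomized algorithm attains ratio $O(\min\{\Lambda^2/\varepsilon,\Lambda\sqrt\kappa\})$ in quasi-polynomial time for fixed $\kappa$ and $\varepsilon$ (Theorem 1). The time is polynomial if the spread of the data is also bounded.

(ii) With $O(K\log\log(4\kappa))$ clusters, ratio 7 is attainable in randomized quasi-polynomial time for fixed $\kappa$ (Corollary 1).

(iii) With $K$ clusters, ratio $O(\kappa)$ is attainable in polynomial time (Proposition 1). A sufficiently small constant times $\kappa$ is NP-hard, even with $K^{1-\delta}$ extra clusters for any fixed $\delta\in(0,1)$ (Theorem 2).

(iv) For large $\kappa$ and small $\varepsilon$, a sufficiently small constant times $\min\{1/\varepsilon,\sqrt\kappa\}/\Lambda^2$ is NP-hard with $(1+\varepsilon)K$ clusters (Theorem 3). For $\varepsilon<1/2$, the running time in (i) cannot be polynomial in $\kappa$ and the input size unless P = NP (Proposition 3).

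Section 2 gives the model and its basic properties. Section 3 presents and analyzes the algorithm. Section 4 proves the hardness results, and Section 5 concludes.

*Notation:* We write $[n]=\{1,\dots,n\}$ and $(t)_+=\max\{t,0\}$. Norms are Euclidean, $B(c,r)$ is a closed ball, and the vectors $e_g$ are standard basis vectors. All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute. The running times of our algorithms count operations on real numbers.

## 2. Model Formulation

### 2.1. Setting

The data are $z_j=(x_j,y_j)\in\mathbb R^p\times\mathbb R$ for $j\in[n]$. Repeated samples are allowed and are listed individually. For $K\le n$, we consider

$$\min\ \sum_{j\in[n]}\sum_{k\in[K]}\delta_{jk}\Big[(y_j-a_k^\top x_j-b_k)^2+\rho\|x_j-m_k\|^2\Big]\quad\text{s.t. }\|a_k\|\le L\ \ \forall k\in[K],\tag{1}$$

where the binary variables $\delta_{jk}$ partition the samples into $K$ clusters. Requiring nonempty clusters does not change the value, since a cluster can be split and its parameters copied.

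Assume $\kappa=L^2/\rho\ge1$. Divide the responses by $L$ and the objective by $\rho$. An *expert* is then a pair $\omega=(m,f)$, where $m\in\mathbb R^p$ is a centroid and $f$ is affine with slope of norm at most one. Problem (1) becomes

$$v_K:=\min_{|E|\le K}R(E),\qquad R(E):=\sum_{j\in[n]}\min_{\omega\in E}\ell(z_j,\omega),\qquad \ell(z,\omega):=\|x-m\|^2+\kappa\,(y-f(x))^2.\tag{2}$$

An algorithm has *ratio $\alpha$ with $K'$ clusters* if it returns a set $E$ of at most $K'$ experts with $R(E)\le\alpha v_K$. We assume that there are more than $K$ distinct samples, since otherwise $v_K=0$ and the problem is trivial.

The *center* of an expert is $\bar z(\omega):=(m,f(m))$. For a point $c=(x_c,y_c)$, we write $\langle c\rangle$ for the expert with centroid $x_c$ and constant value $y_c$.

Let $D$ be the diameter of $\{z_j\}$ and let $\Phi^*$ be the optimal $K$-means cost of these points. The *spread* of the data is $\Delta:=D/\sqrt{\Phi^*/n}$.

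### 2.2. Model Properties

We first compare the cost of an expert with the distance to its center.

**Lemma 1** *For all $z$, $\omega$ and $c$,*

$$\tfrac13\|z-\bar z(\omega)\|^2\le\ell(z,\omega)\le3\kappa\|z-\bar z(\omega)\|^2,\qquad \ell(z,\langle c\rangle)\le\kappa\|z-c\|^2.$$

*Proof:* Since $|f(x)-f(m)|\le\|x-m\|$, each of $(y-f(x))^2$ and $(y-f(m))^2$ is at most twice the other plus $2\|x-m\|^2$. Together with $\kappa\ge1$, this gives the first two inequalities. The third is immediate. Q.E.D.

Jain and Vazirani (2001) give a polynomial-time algorithm that selects at most $K$ data points whose $K$-means cost is $O(\Phi^*)$. Apply it to $\{z_j\}$, and pad the result to a set $\mathcal C$ of exactly $K$ distinct data points. We call these the *reference centers*. Let $c(j)\in\mathcal C$ be nearest to $z_j$, and put

$$d_j:=\|z_j-c(j)\|,\qquad \Phi:=\sum_jd_j^2,\qquad \nu:=\sqrt{\Phi/n}.$$

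**Proposition 1** *We have $v_K\le\kappa\Phi$ and $\Phi=O(v_K)$. In particular, ratio $O(\kappa)$ with $K$ clusters is attainable in polynomial time.*

*Proof:* By Lemma 1, the experts $\langle c\rangle$ with $c\in\mathcal C$ cost at most $\kappa\Phi$. The centers of an optimal solution show that $\Phi^*\le3v_K$. Q.E.D.

Next we reduce the experts to a finite list whose size does not depend on $p$. The proof combines the sampling idea of Inaba et al. (1994) with the standard analysis of the Widrow–Hoff rule (Cesa-Bianchi et al. 1996).

**Lemma 2** *In time $p\,n^{O(\kappa)}$ one can list a set $\mathcal E$ of at most $(n+1)^{\lceil\kappa\rceil}$ experts, each centered at a data point, that contains experts $o_1,\dots,o_K$ with $R(\{o_1,\dots,o_K\})\le6v_K$. Repetitions among the $o_k$ are allowed.*

*Proof:* Put $T=\lceil\kappa\rceil$. For $i\in[n]$, let $\xi_j=x_j-x_i$ and $\zeta_j=y_j-y_i$. Given indices $j_1,\dots,j_t$ with $0\le t<T$ and $\xi_{j_s}\ne0$, define $a_0=0$ and

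$$a_s=\Pi\Big(a_{s-1}-\frac{a_{s-1}^\top\xi_{j_s}-\zeta_{j_s}}{2\|\xi_{j_s}\|^2}\,\xi_{j_s}\Big),$$

where $\Pi$ is the projection onto the unit ball. Let $\mathcal E$ consist of all experts with centroid $x_i$ and model $y_i+a_t^\top(x-x_i)$ obtained in this way.

Consider a nonempty optimal cluster $J$ with expert $(m,f)$, slope $a$ and cost $v$. Put $A=\sum_{j\in J}\|\xi_j\|^2$ and $F(a')=\sum_{j\in J}(\zeta_j-a'^\top\xi_j)^2$. With $u_j=(x_j-m,\sqrt\kappa(y_j-f(x_j)))$, we have $A+\kappa F(a)=\sum_{j\in J}\|u_j-u_i\|^2$. The average of this quantity over $i\in J$ is at most $2v$. Fix $i$ with $A+\kappa F(a)\le2v$. If $A=0$, the slope $a_0$ suffices.

Otherwise draw $j_1,\dots,j_T\in J$ independently with probabilities $\|\xi_j\|^2/A$. At step $s$, let $g$ and $g^*$ be the values of $(a'^\top\xi_{j_s}-\zeta_{j_s})/\|\xi_{j_s}\|$ at $a'=a_{s-1}$ and $a'=a$. Then

$$\|a_s-a\|^2-\|a_{s-1}-a\|^2\le-g(g-g^*)+g^2/4\le-g^2/2+(g^*)^2.$$

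Sum over $s$, take expectations, and use $\|a\|\le1$. Terms of $F$ with $\xi_j=0$ do not depend on the slope. It follows that some realization of some $a_t$ with $t<T$ satisfies $F(a_t)\le2A/T+2F(a)$. The corresponding expert costs at most $3A+2\kappa F(a)\le6v$ on $J$. Q.E.D.

## 3. The Localization Algorithm with Its Approximation Analysis

The algorithm splits the reference centers into small blocks and solves each block separately. The danger is that a sample is separated from its optimal expert, which can multiply its cost by $\kappa$.

Two mechanisms control this danger. Where a ball contains few well-separated reference centers, a random partition rarely separates nearby points. Where it contains many, an $\varepsilon$ fraction of their number pays for $O(\sqrt\kappa)$ constant experts. These experts slice the range of responses finely enough to remove the factor $\kappa$.

### 3.1. The Localization Algorithm

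**Parameters and scales.** Fix $\varepsilon\in(0,1]$ and set

$$N=\lceil70\sqrt\kappa/\varepsilon\rceil,\quad\beta=2\ln(N+1),\quad\Gamma=16\beta,\quad Q=8\Gamma/\varepsilon,\quad\bar s=\min\{2D,7\sqrt{\kappa\Phi}\}.$$

The *scales* are $\nu,2\nu,\dots,2^{S-1}\nu=:r_{\max}$, where $S$ is the least positive integer with $r_{\max}>2(Q+\sqrt\kappa)\bar s$. Thus

$$\Gamma=O(\Lambda),\qquad S=O(\Lambda+\log\min\{n,\Delta\}).\tag{3}$$

Order $\mathcal C$ by farthest-point traversal (Gonzalez 1985). Let $\iota(c)$ be the distance from $c$ to its predecessors, with $\iota=\infty$ for the first point, and put $\mathcal C(r)=\{c:\iota(c)\ge r\}$. Distinct centers satisfy $\|c-c'\|\ge\min\{\iota(c),\iota(c')\}$, and every center is within distance $r$ of $\mathcal C(r)$.

Call $c\in\mathcal C$ *sparse at scale $r$* if

$$|B(c,4r)\cap\mathcal C(r/4)|\le N\qquad\text{and}\qquad|B(c,4r)\cap\mathcal C|\le SN.\tag{4}$$

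Let $U_r$ be the set of such centers. Let $r_c$ be the largest scale at which $c$ is sparse, and put $r_c=0$ if there is none.

**The reserve.** The *ladder* $\mathcal L(c,r)$ consists of the constant experts with centroid $x_c$ and values $y_c+9ri/\lceil\sqrt\kappa\rceil$, for integers $|i|\le\lceil\sqrt\kappa\rceil$. It has $M=2\lceil\sqrt\kappa\rceil+1\le5\sqrt\kappa$ members, contains $\langle c\rangle$, and satisfies

$$\min_{\omega\in\mathcal L(c,r)}\ell(z,\omega)\le102r^2\qquad\forall z\in B(c,9r).\tag{5}$$

For each scale $r$, choose a maximal subset $W_r\subseteq\mathcal C\setminus U_r$ with pairwise distances greater than $8r$. The *reserve* is $G:=\bigcup_r\bigcup_{c\in W_r}\mathcal L(c,r)$.

**The blocks.** Draw $\theta$ uniformly from $[1/2,1]$. Independently, draw standard exponential variables $X_{r,h}$ for all scales $r$ and all $h\in\mathcal C(r/4)$.

A center $c$ is *active* at scale $r$ if $\operatorname{dist}(c,U_r)\le\theta r$. A center that is never active forms a block by itself. Every other center takes the largest scale $r$ at which it is active. It then selects the *hub* $h\in\mathcal C(r/4)$ minimizing $X_{r,h}/w_r(c,h)$, where

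$$w_r(c,h):=\big(e^{-\beta\|c-h\|/r}-e^{-\beta}\big)_+.$$

Centers with the same scale and hub form a block. Sample $j$ belongs to the block of $c(j)$.

**Plans.** Let $\mathcal E^+$ be the union of $\mathcal E$ and the ladders $\mathcal L(c,r)$ over all $c\in\mathcal C$ and all scales $r$. A *plan* assigns a set $E_P\subseteq\mathcal E^+$ to each block $P$. Its *size* is $\sum_P|E_P|$, and its *value* is

$$\sum_P\ \sum_{j:\,c(j)\in P}\ \min_{\omega\in E_P\cup G}\ell(z_j,\omega).$$

A plan is *admissible* if its size is at most $(1+\varepsilon/2)K$ and $|E_P|\le k^*:=S^2NM$ for every block.

**Algorithm 1** Localization algorithm for CluSL (2)

1. Compute the reference centers, the list $\mathcal E^+$ and the reserve $G$.
2. Draw the blocks.
3. For each block $P$ and each $0\le k\le k^*$, find by enumeration the best set $E_P\subseteq\mathcal E^+$ of at most $k$ experts.
4. Combine these choices by the knapsack dynamic program to obtain an admissible plan of minimum value.
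5. Return $E=G\cup\bigcup_PE_P$.

### 3.2. Approximation Analysis

We first show that the reserve is small and serves samples near $c$ at a cost governed by $r_c$.

**Lemma 3** *We have $|G|\le\varepsilon K/2$. If $r_c<r_{\max}$ and $\|z-c\|\le r_{\max}$, then*

$$\min_{\omega\in G}\ell(z,\omega)\le408\,\big(r_c^2+\|z-c\|^2+\nu^2\big).$$

*Proof:* For a fixed scale $r$, the balls $B(c,4r)$ with $c\in W_r$ are disjoint. At most $K/(SN)$ of them violate the second condition in (4). Over all scales, this accounts for at most $K/N$ ladders.

A ball violating the first condition contains at least $N+1$ centers with $\iota\ge r/4$. At most one of them has $\iota>8r$, so at least $N$ have $\iota\in[r/4,8r]$. A given center satisfies this last condition for at most six scales. Such balls therefore account for at most $6K/N$ ladders. Hence $|G|\le7MK/N\le\varepsilon K/2$.

For the second claim, let $r$ be the smallest scale with $r>r_c$ and $r\ge\|z-c\|$. Then $r\le\max\{\nu,2r_c,2\|z-c\|\}$. Since $c\notin U_r$, some member of $W_r$ is within $8r$ of $c$, and thus within $9r$ of $z$. Now apply (5). Q.E.D.

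The same quantity $r_c$ controls how often the partition cuts near $c$.

**Lemma 4** *Every block has at most $SN$ centers. If $r_c>0$ and $0\le s\le r_c/\Gamma$, then the expected number of blocks meeting $B(c,s)$ is at most $1+\Gamma s/r_c$. Consequently, for all $c,c'\in\mathcal C$,*

$$r_c\cdot\Pr[c\text{ and }c'\text{ lie in different blocks}]\le\Gamma\|c-c'\|.\tag{6}$$

*Proof:* A block of scale $r$ lies within $r$ of its hub, and each member is within $r$ of $U_r$. The block is therefore contained in $B(u,3r)$ for some $u\in U_r$, and (4) bounds its size.

Let $Y=B(c,s)\cap\mathcal C$. Since $s\le r_c/2$, all of $Y$ is active at scale $r_c$. Thus every member takes a scale of at least $r_c$.

Call a scale $r$ *split* if some but not all members of $Y$ are active at it. The function $\operatorname{dist}(\cdot,U_r)$ varies by at most $2s$ on $Y$, so $r$ is split with probability at most $4s/r$. Every scale taken by a member of $Y$, except the smallest, is split and is at least $2r_c$. The expected number of scales taken is therefore at most $1+4s/r_c$.

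Now fix $\theta$ and a scale $r$ taken by a nonempty subset $Y'\subseteq Y$. Let $w^+(h)$ and $w^-(h)$ be the maximum and minimum of $w_r(\cdot,h)$ on $Y'$, and put $Z^\pm=\sum_hw^\pm(h)$. If a member of $Y'$ selects $h$, then

$$X_{r,h}/w^+(h)\le X_{r,h'}/w^-(h')\qquad\forall h'\ne h.$$

This event has probability $w^+(h)/\big(w^+(h)+\sum_{h'\ne h}w^-(h')\big)\le w^+(h)/Z^-$. Hence $Y'$ meets at most $Z^+/Z^-$ blocks in expectation.

All hubs with $w^+(h)>0$ lie within $2r+2s\le4r$ of a single point of $U_r$. By (4), there are at most $N$ of them. Some hub is within $r/4+2s\le r/2$ of all of $Y'$, so

$$Z^-\ge e^{-\beta/2}-e^{-\beta}=Ne^{-\beta}.$$

Moreover, $w_r(c',h)+e^{-\beta}=\exp(-\beta\min\{\|c'-h\|/r,1\})$, which varies by a factor of at most $e^{2\beta s/r}$ over $c'\in Y'$. Since $2\beta s/r\le1$, we obtain

$$Z^+-Z^-\le(e^{2\beta s/r}-1)(Z^-+Ne^{-\beta})\le(8\beta s/r)\,Z^-.$$

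The expected number of blocks meeting $Y$ is thus at most $(1+4s/r_c)(1+8\beta s/r_c)\le1+\Gamma s/r_c$.

Inequality (6) follows by taking $s=\|c-c'\|$. It is trivial when $r_c=0$ or $\|c-c'\|>r_c/\Gamma$. Q.E.D.

The next proposition shows that solving the blocks separately loses little.

**Proposition 2** *With probability at least $1/2$, there is an admissible plan of value $O(\min\{\Gamma^2/\varepsilon,\Gamma\sqrt\kappa\})\,v_K$.*

*Proof:* Take $o_1,\dots,o_K$ from Lemma 2, treating repeated experts as distinct objects. Let $o(j)$ be the best of them for sample $j$. Let $\psi(o)$ be a reference center nearest to $\bar z(o)$. Put

$$c'(j):=\psi(o(j)),\qquad s_j:=d_j+\|z_j-\bar z(o(j))\|.$$

Since $\|\bar z(o(j))-c(j)\|\le s_j$, we have

$$\|\bar z(o(j))-c'(j)\|\le s_j,\qquad\|c(j)-c'(j)\|\le2s_j,\qquad\|z_j-c'(j)\|\le2s_j.\tag{7}$$

Lemma 1 gives $\sum_js_j^2\le2\Phi+36v_K$. By Proposition 1, this sum is $O(v_K)$ and is at most $38\kappa\Phi$. All the centers involved are data points, so also $s_j\le2D$. Hence $s_j\le\bar s$.

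We construct two plans, at first ignoring the bound $k^*$.

*Plan A: copying experts.* For each $o_k$, let $c=\psi(o_k)$ and place a copy of $o_k$ in every block meeting $B(c,r_c/Q)$. By Lemma 4, the expected number of copies beyond the first $K$ is at most $\Gamma K/Q=\varepsilon K/8$. The size therefore exceeds $(1+\varepsilon/2)K$ with probability at most $1/4$.

Consider sample $j$ and write $c=c'(j)$. If $r_c\ge2Qs_j$, then (7) shows that its block contains $o(j)$.

Otherwise $r_c<2Qs_j<r_{\max}$. The sample uses $o(j)$ if $c(j)$ and $c$ share a block, and uses the reserve if they do not. By Lemma 3, (6) and (7), its expected cost is at most

$$\ell(z_j,o(j))+408\,(2\Gamma s_jr_c+4s_j^2+\nu^2)=\ell(z_j,o(j))+O(\Gamma Qs_j^2+\nu^2).$$

Since $n\nu^2=\Phi$, the expected value of Plan A is $O(\Gamma^2/\varepsilon)\,v_K$.

*Plan B: exchanging experts.* Choose a bijection $\mu$ from $\mathcal C$ to the $K$ experts as follows. If $\psi^{-1}(c)$ is nonempty, let $\mu(c)$ be the member whose center is nearest to $c$. Match the remaining centers and experts arbitrarily. Initially, place each $o_k$ in the block of $\psi(o_k)$.

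Every $c\in\mathcal C$ is a data point, so it equals $c(j)$ for some $j$. Among these indices, let $j_c$ minimize $s_j$. Put $D_c=s_{j_c}$ and $c^*=c'(j_c)$, so that $\|c-c^*\|\le2D_c$.

We *reset* $c$ if $r_c>\sqrt\kappa D_c$ and the centers $c,c^*$ lie in different blocks. Resetting deletes $\mu(c)$ and places $\langle c\rangle$ in the block of $c$. The size stays at most $K$. By (6), each center is reset with probability at most $2\Gamma/\sqrt\kappa$.

After all resets, the following holds for every $j$:

$$\text{the block of }c'(j)\text{ contains an expert whose center is within }s_j\text{ of }c'(j).\tag{8}$$

Indeed, if $c'(j)$ is reset, then $\langle c'(j)\rangle$ is such an expert. Otherwise $\mu(c'(j))$ survives, and it qualifies by (7) and the choice of $\mu$.

Fix sample $j$ and now write $c=c(j)$. There are three cases.

(a) *The centers $c$ and $c'(j)$ share a block.* The sample uses $o(j)$ unless that expert was deleted, which has probability at most $2\Gamma/\sqrt\kappa$. In that event, (7) and (8) supply an expert centered within $3s_j$ of $z_j$. By Lemma 1, the expected additional cost is at most $54\Gamma\sqrt\kappa\,s_j^2$.

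(b) *They are separated and $r_c\le\sqrt\kappa s_j$.* Here $r_c<r_{\max}$, and the sample uses the reserve. By Lemma 3 and (6), the expected contribution is $O(\Gamma\sqrt\kappa\,s_j^2+\nu^2)$.

(c) *They are separated and $r_c>\sqrt\kappa s_j$.* This has probability at most $2\Gamma/\sqrt\kappa$. Since $s_j\ge D_c$, either $c$ is reset or $c^*$ lies in its block. In the latter event, apply (8) to $j_c$. In both events the block has an expert centered within $d_j+3D_c\le4s_j$ of $z_j$. The expected contribution is at most $96\Gamma\sqrt\kappa\,s_j^2$.

Summing over $j$, the expected value of Plan B is $O(\Gamma\sqrt\kappa)\,v_K$.

*Enforcing the bound $k^*$.* Take the plan with the smaller of the two bounds. By Markov's inequality and a union bound, with probability at least $1/2$ it has the permitted size and at most four times its expected value.

If a block $P$ has more than $k^*$ experts, replace them by all ladders $\mathcal L(c,r)$ with $c\in P$. By Lemma 4, these contain at most $SN\cdot S\cdot M=k^*$ experts, so the size decreases. By (5), applied at the smallest scale $r\ge d_j$, each sample of $P$ now costs $O(d_j^2+\nu^2)$. The replacements add only $O(\Phi)=O(v_K)$ to the value. Q.E.D.

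We can now state the main result.

**Theorem 1** *Let $\kappa\ge1$, $\varepsilon\in(0,1]$ and $\Lambda=\log(2\kappa/\varepsilon)$. For every instance of (2), Algorithm 1 returns at most $(1+\varepsilon)K$ experts. With probability at least $1/2$,*

$$R(E)\le O\big(\min\{\Lambda^2/\varepsilon,\ \Lambda\sqrt\kappa\}\big)\,v_K.$$

*The running time is $p\,(nS)^{O(\kappa^2S^2/\varepsilon)}$, where $S=O(\Lambda+\log\min\{n,\Delta\})$. For fixed $\kappa$ and $\varepsilon$, it is quasi-polynomial in general and polynomial when $\Delta$ is bounded.*

*Proof:* The number of experts is bounded by admissibility and Lemma 3. The cost $R(E)$ is at most the value of the selected plan, so Proposition 2 and (3) give the ratio. Finally, $|\mathcal E^+|\le(nS)^{O(\kappa)}$ and $k^*=O(\kappa S^2/\varepsilon)$, and the enumeration in Step 3 dominates the running time. Q.E.D.

A standard greedy argument (see Liberty and Sviridenko 2017) turns this into an absolute constant ratio.

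**Corollary 1** *For fixed $\kappa\ge1$, a randomized quasi-polynomial-time algorithm attains ratio 7 with $O(K\log\log(4\kappa))$ clusters, with probability at least $1/2$.*

*Proof:* Theorem 1 with $\varepsilon=1$ gives at most $2K$ experts with ratio $\alpha=O(\log^2(2\kappa))$. Repeatedly add the member of $\mathcal E$ that decreases $R$ most. For $E^*=\{o_1,\dots,o_K\}$,

$$R(E)-R(E^*)\le\sum_{k\in[K]}\big(R(E)-R(E\cup\{o_k\})\big).$$

Each addition therefore multiplies a positive gap by at most $1-1/K$. After $\lceil K\ln\alpha\rceil$ additions, $R(E)\le R(E^*)+v_K\le7v_K$. Q.E.D.

We make two remarks. (i) Keeping the best of several independent runs makes the failure probability exponentially small. (ii) RAM never increases the objective (Chen and Xie 2022, Lemma 1). If it is started from the nonempty clusters of any solution above, its output satisfies the same guarantee.

## 4. Hardness of Approximation

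### 4.1. Setting

Theorems 2 and 3 are proved by polynomial-time gap reductions. They therefore also exclude randomized quasi-polynomial algorithms, unless every problem in NP has one.

We use the following theorem of Feige (1998). Consider 3-CNF formulas with three distinct variables per clause and exactly five occurrences per variable. For some $\eta_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\eta_0$ fraction of the clauses.

Replace each variable by five copies, one per occurrence, and join the copies by a cycle of implications. This multiplies the number of clauses by four. An inconsistent cycle violates an implication and affects five original clauses. After negating some variables, we obtain formulas with these properties:

- There are $n_0$ clauses and at most $n_0$ variables.
- Each clause has two or three distinct variables.
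- Each variable occurs twice positively and once negatively.
- It is NP-hard to distinguish satisfiability from the case where every assignment violates at least $\eta n_0$ clauses, with $\eta=\eta_0/20$.

Both reductions use *anchors*, which are heavily repeated samples, and take $K$ to be the number of anchors. Their $x$-coordinates will be more than $2\tau$ apart, for a tolerance $\tau$.

An anchor $A=(x_A,y_A)$ is *pinned* if some expert has $\ell(A,\omega)\le\tau^2$. That expert satisfies

$$\|m-x_A\|\le\tau,\qquad|f(x_A)-y_A|\le\tau.\tag{9}$$

Select one such expert for each pinned anchor. The selected experts are distinct, and we call the others *free*. If a solution has at most $K+K'$ experts and $U$ unpinned anchors, it has at most $U+K'$ free experts.

### 4.2. A Sublinear Number of Extra Clusters

The first reduction shows that Proposition 1 is optimal up to a constant.

**Theorem 2** *There is an absolute constant $\gamma>0$ such that, for every fixed rational $\kappa\ge1$ and every fixed $\delta\in(0,1)$, attaining ratio $\gamma\kappa$ for (2) with $K+K^{1-\delta}$ clusters is NP-hard.*

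*Proof:* For each clause $C$, create one sample $(x_C,7)$ with $x_C=4e_C$. Suppose variable $V$ occurs positively in $C_1,C_2$ and negatively in $C_3$. Create the anchor $(x_V,0)$ with

$$x_V=4e_V-2e_{C_1}-2e_{C_2}-e_{C_3},$$

repeated $\lceil100\kappa n_0\rceil$ times. Let $\tau=1/10$.

Take $T=(2n_0)^{\lceil1/\delta\rceil}$ copies of this dataset, spaced $10\lceil\kappa\rceil$ apart along a new $x$-axis. Since $K\le Tn_0$, we have $K^{1-\delta}\le T/2$.

*Completeness.* Center one expert at each anchor. Given a satisfying assignment, use slope $(2e_{C_1}+2e_{C_2}-x_V)/7$ if $V$ is true and $(4e_{C_3}-x_V)/7$ if it is false. Both are unit vectors. The first fits the samples of $C_1$ and $C_2$ exactly, and the second fits that of $C_3$ exactly. The squared distances involved are at most 57, so $v_K\le57Tn_0$.

*Soundness.* Say that the selected expert of $V$ *fits* a clause sample in its own copy if the residual is at most $1/10$ in absolute value. By (9), its slope $a$ then satisfies $a^\top(x_C-x_V)\ge6.8$.

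If $V$ does not occur in $C$, then $\|x_C-x_V\|=\sqrt{41}<6.8$, so $C$ is not fitted. For $i=1,2$, the midpoint of $x_{C_i}$ and $x_{C_3}$ is at distance $\sqrt{45}<6.8$ from $x_V$, so $C_i$ and $C_3$ are not both fitted. Hence a single assignment satisfies all the fitted clauses of a copy, and at least $\eta n_0$ of its clauses are not fitted.

An unfitted clause sample costs at least $\kappa/100$, unless a free expert has its centroid within $\sqrt\kappa$ of that copy. Each centroid is this close to at most one copy. Each unpinned anchor costs at least $\kappa n_0$. The total cost is therefore at least

$$U\kappa n_0+(T/2-U)\,\eta\kappa n_0/100\ \ge\ \eta\kappa Tn_0/200.$$

Comparing the two bounds proves the theorem. Q.E.D.

### 4.3. A Linear Number of Extra Clusters

One extra constant expert repairs a whole copy of the previous instance. To withstand $\varepsilon K$ extra experts, we move variables and clauses apart and join them by long wires. Wires are familiar from geometric reductions such as that of Mahajan et al. (2009). Ours rise steeply in the response coordinate, so that the slope bound forces each anchor to choose which neighbor to serve.

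**Theorem 3** *There are absolute constants $\gamma,\varepsilon_0>0$ such that, for every fixed rational $\kappa\ge16$ and every fixed $\varepsilon\in(0,\varepsilon_0]$, it is NP-hard to attain ratio*

$$\gamma\min\Big\{\frac1{\varepsilon\log^2(1/\varepsilon)},\ \frac{\sqrt\kappa}{\log\kappa}\Big\}$$

*for (2) with $(1+\varepsilon)K$ clusters.*

*Proof:* Let $\lambda=2^q$ be the largest power of two with $\lambda^2\le\kappa$ and $q\lambda\le\eta/(60\varepsilon)$. Taking $\varepsilon_0=\eta/480$ ensures $q\ge2$. It suffices to establish a gap of $\Omega(\lambda/q)$.

*Construction.* Call the variables and clauses *junctions*. Each occurrence of a variable $V$ in a clause $C$ gives a *wire* $w=(V,C)$. A junction $g$ has a coordinate vector $e_g$ and three further private coordinates. In those three coordinates, define a vector $n_{g,w}$ for each incident wire:

- At a variable, use $(1,0,0)$ for positive occurrences and $(-1,0,0)$ for the negative one.
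- At a two-literal clause, use $(1,0,0)$ and $(-1,0,0)$.
- At a three-literal clause, use $(2,-1,-1)$, $(-1,2,-1)$ and $(-1,-1,2)$.

At a variable, some vector of norm at most one has inner product 1 with all the $n_{g,w}$ of a chosen sign. At a clause, the same holds for all the $n_{g,w}$ except any chosen one.

Divide each interval $[2^{-k-1},2^{-k}]$, $1\le k<q$, into $\lambda$ equal parts, and reflect about $1/2$. This gives a mesh $1/\lambda=t_0<\dots<t_I=1-1/\lambda$ with $I=2(q-1)\lambda$. Let $h_i$ and $\bar t_i$ be the length and midpoint of $[t_{i-1},t_i]$. Then $1/h_i$ is an integer, $h_i\ge\lambda^{-2}$, and $\min\{\bar t_i,1-\bar t_i\}\ge\lambda h_i$.

Put $\sigma=10/\lambda$ and $\tau=\lambda^{-2}/10$. For each wire, take new coordinate vectors $u_w,u_{w,1},\dots,u_{w,I}$ and define

$$\pi_w(t)=(1-t)e_V+te_C-9\sigma u_w.$$

The dataset consists of the following points.

| Type | Point | Repetitions |
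|---|---|---|
| Junction anchors | $(e_V,0)$ and $(e_C,110)$ | $\lambda^2/\tau^2$ |
| Wire anchors, $0\le i\le I$ | $(\pi_w(t_i),\,110t_i)$ | $\lambda^2/\tau^2$ |
| Links, $1\le i\le I$ | $(\pi_w(\bar t_i)+55h_iu_{w,i},\,110\bar t_i)$ | $h_i^{-2}$ |
| Variable end of $w$ | $(e_V+\sigma(n_{V,w}+u_w),\,\sigma)$ | $\lambda^2$ |
| Clause end of $w$ | $(e_C+\sigma(n_{C,w}+u_w),\,110-\sigma)$ | $\lambda^2$ |

Links and ends are called *clients*. The *width* $h$ of a client is $h_i$ for a link and $1/\lambda$ for an end, so each client is repeated $h^{-2}$ times. A wire has $I+1$ anchors and $I+2$ clients. The number of anchors is $K\le6q\lambda n_0$, and hence $\varepsilon K\le\eta n_0/10$.

*Completeness.* Center one expert at each anchor, and fix a satisfying assignment. Each variable expert fits the ends of its true literals exactly. Each clause chooses a true literal, and its expert fits its other ends exactly. The properties of the vectors $n_{g,w}$ make both choices possible.

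Every wire now has at least one fitted end. Its $I+1$ anchors can be matched in order to adjacent clients so as to cover the rest. Slope $\pm u_{w,i}$ fits an adjacent link exactly, and slope $\pm u_w$ fits an adjacent end exactly. Each client is within $O(h)$ of its expert's centroid, so its repetitions cost $O(1)$ in total. Thus $v_K=O(q\lambda n_0)$.

*Soundness.* Say that an expert *serves* a client $(x,y)$ if its total cost on the repetitions is at most $\lambda^2/100$. Since $\lambda^2\le\kappa$, this implies $\|x-m\|\le\lambda h/10\le1/10$ and $|y-f(x)|\le h/10$. If the expert was selected for anchor $A$ and has slope $a$, then (9) and $\tau\le h/10$ give

$$\|x-x_A\|\le\lambda h/5,\qquad\big|a^\top(x-x_A)-(y-y_A)\big|\le h/5.\tag{10}$$

We draw three consequences.

(a) *A selected expert serving a client of $w$ belongs to an anchor of $w$ or, if the client is an end, to that end's junction.*

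For a link, every anchor outside $w$ has a zero $e_V$-coordinate or a zero $e_C$-coordinate. Its distance is at least $\min\{\bar t_i,1-\bar t_i\}\ge\lambda h$, contradicting (10).

For an end at $g$, anchors with zero $e_g$-coordinate are at distance at least 1 and are excluded in the same way. It remains to exclude an anchor on another wire at $g$, at parameter distance $t\ge h$ from $g$. For this anchor,

$$\|x-x_A\|\le\sqrt{88}\,\sigma+\sqrt2\,t\le94h+1.5t,\qquad|y-y_A|=110t-10h.$$

The second quantity exceeds the first by at least $4.5h$, again contradicting (10).

(b) *The selected expert of a wire anchor serves at most one client.*

By (a), only the clients of its own wire need be considered. Write $x-x_A=\xi\pm t(e_C-e_V)$, where $t$ is the parameter distance and the ends have parameters 0 and 1.

For a link, $\xi=55h\,u_{w,i}$, $t\ge h/2$ and $|y-y_A|=110t$. Thus (10) gives $|a^\top\xi|\ge54h$. For an end, $\xi=\sigma(n_{g,w}+10u_w)$ has norm at most $103h$, while $t\ge h$ and $|y-y_A|=110t-10h$. Thus $|a^\top\xi|\ge98h$.

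In both cases, $|a^\top\xi|\ge0.95\|\xi\|$. Since $\|a\|\le1$, this cannot hold for two orthogonal vectors $\xi$. The vectors of distinct clients are orthogonal, except for those of the two ends. The two ends are at distance at least $\sqrt2$, so no expert serves both.

(c) *A variable expert does not serve ends of both signs, and a clause expert does not serve all its ends.*

Otherwise the expert serves two or three ends whose vectors $n_{g,w}$ sum to zero. The average of their vectors $x-x_A$ has norm at most $\sigma/\sqrt2<7.1h$. They share a common value of $y-y_A$, of absolute value $10h$. Averaging the second inequality in (10) gives a contradiction.

Call a wire *intact* if each of its clients is served by a selected expert. By (a) and (b), an intact wire has an end served by its junction's expert. Set a variable true exactly when it has a selected expert that serves a positive end. By (c), every clause whose wires are all intact is satisfied. Hence at least $\eta n_0$ wires are not intact.

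Each such wire has a client that is either unserved or served by a free expert. Clients on wires with no common junction are at $x$-distance at least 1. A wire shares a junction with at most four others, so a free expert serves clients on at most five wires. If $Z$ clients are unserved, then

$$\eta n_0\le Z+5(U+\varepsilon K),\qquad\text{and so}\qquad Z+5U\ge\eta n_0/2.$$

An unserved client costs at least $\lambda^2/100$, and an unpinned anchor costs at least $\lambda^2$. The total cost is therefore at least $\eta\lambda^2n_0/200$. The gap is $\Omega(\lambda/q)$, as required. Q.E.D.

These instances have diameter $O(1)$, and their distinct points are at least $\lambda^{-2}$ apart. There are at least $2K$ distinct points, each repeated at most $100\lambda^6$ times. Hence $\Delta=\kappa^{O(1)}$, and Theorem 3 holds even on instances for which Algorithm 1 runs in polynomial time.

### 4.4. The Dependence of the Running Time on $\kappa$

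Finally, a reduction in the style of Yi et al. (2014) shows that a superpolynomial dependence on $\kappa$ is necessary.

**Proposition 3** *Fix $\varepsilon<1/2$ and $\delta\in(0,1)$. Unless P = NP, no algorithm attains ratio $\kappa^{1-\delta}$ for (2) with $(1+\varepsilon)K$ clusters in time polynomial in $\kappa$ and the input size.*

*Proof:* It is NP-complete to decide whether $n_1$ elements can be two-colored so that no triple in a given family is monochromatic (Lovász 1973). For each element $i$, create the samples $(e_i,0)$ and $(e_i,1/n_1)$. For each triple, create a sample at the barycenter of its three vectors, with response $1/(3n_1)$. Take $K=2$, so at most two experts are allowed.

A valid coloring $\chi\in\{0,1\}^{n_1}$ gives the slopes $\chi/n_1$ and $(\mathbf 1-\chi)/n_1$, which together fit every sample exactly. Placing both centroids at the origin shows that $v_2\le n$.

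Conversely, suppose each sample has absolute residual below $1/(6n_1)$ under some expert. The two samples over $e_i$ then need different experts, which defines a coloring. At the barycenter of a monochromatic triple, both residuals would exceed $1/(6n_1)$ in absolute value. So the coloring is valid.

If no valid coloring exists, every solution therefore costs at least $\kappa/(36n^2)$. An integer $\kappa>(36n^3)^{1/\delta}$ of polynomial magnitude separates the two cases. Q.E.D.

## 5. Conclusion

For least-squares CluSL with slope bound $L$ and $\kappa=L^2/\rho\ge1$, the polynomial-time approximation threshold with $K$ clusters is $\Theta(\kappa)$ unless P = NP. With $(1+\varepsilon)K$ clusters, for large $\kappa$ and small $\varepsilon$, the ratio attainable in randomized quasi-polynomial time and the NP-hardness bound both equal $\min\{1/\varepsilon,\sqrt\kappa\}$ up to powers of $\log(2\kappa/\varepsilon)$. The improvement comes from a two-level design. A random partition of a $k$-means solution forms small blocks, clusters and models are optimized jointly inside each block, and a small reserve of constant models absorbs the errors at the boundaries.

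Several questions remain. We do not know whether the ratio for fixed $\varepsilon$ must grow with $\kappa$ at all, or whether Theorem 1 can be made polynomial-time for unbounded spread. The enumeration in Algorithm 1 is not intended for practical use. The results concern the training objective, and they do not cover classification losses or the feature-clustering variant of CluSL.
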